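# THE EXACT TOP-k OVERLAP THAT CAN BE CERTIFIED AT EVERY IMAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-$k$ certificates for smoothed interpretation maps are issued one image at a time, and they can be empty where scores are tied. The largest overlap that can be certified simultaneously at all images of a $D$-dimensional family is determined, over all selection rules that follow the smoothed scores up to a small tolerance. For $n$ pixels and $k\le n/2$, its worst-case value is $1-D/(4k)$ when $D\le 2k$ and $k/D$ when $2k\le D\le n$, up to $O(\sqrt{(\log n)/k})$. Over all images it is $k/n$, the overlap of two random guesses. The ceiling is topological. A polynomial-time rule attains it without knowing the family, against an adversary who sees the rule's random seed.

**References Cited**

[1] Liu et al., "Certifiably Robust Interpretation," US 11,687,777 B2 (2023); see also arXiv:2107.01561.
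[2] Ghorbani, Abid, Zou, "Interpretation of Neural Networks Is Fragile," AAAI (2019).
[3] Levine, Singla, Feizi, "Certifiably Robust Interpretation in Deep Learning," arXiv:1905.12105.
[4] Anani et al., "Pixel-level Certified Explanations via Randomized Smoothing," arXiv:2506.15499.
[5] Liang et al., "Assumption-free stability for ranking problems," arXiv:2506.02257.
[6] Naor et al., "Dimension-Free Correlated Sampling for the Hypersimplex," arXiv:2511.13573.
[7] Anari, Haqi, Ma, "On Rounding on the Hypersimplex," arXiv:2606.00996.
[8] Cesari, Colomboni, "Sharp Normalized Covariance Bounds and Constant-Stretch Correlated Sampling on the Hypersimplex," arXiv:2607.13990.
[9] Fokkema, de Heide, van Erven, "Attribution-based Explanations that Provide Recourse Cannot be Robust," JMLR (2023).
[10] Caraker, Arnold, Rhoads, "The Attribution Impossibility," arXiv:2605.21492.
[11] Adams, Frick, "An optimal Brouwer's fixed point theorem for discontinuous functions," arXiv:2512.14934.
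[12] Adams, Virk, "Lower bounds on the homology of Vietoris–Rips complexes of hypercube graphs," arXiv:2309.06222.
[13] Bendersky, Grbić, "On the Connectivity of the Vietoris–Rips Complex of a Hypercube Graph," arXiv:2311.06407.
[14] Rosén, "On sampling with probability proportional to size," J. Statist. Plann. Inference (1997).
[15] Langford, Shawe-Taylor, "PAC-Bayes & Margins," NeurIPS (2002).
[16] Mironov, "Rényi Differential Privacy," CSF (2017).

## FIELD OF THE INVENTION

This disclosure concerns certified interpretation of neural networks, and specifically top-$k$ certificates that hold at every image of a family without a gap between attribution scores.

## BACKGROUND OF THE INVENTION

An imperceptible change to an image can replace many of the pixels that an interpretation map ranks highest [2]. Levine et al. [3] counter this by averaging sparsified maps of noisy images. The Rényi-Robust-Smooth method of Liu et al. [1] (hereinafter "Liu") treats the noisy maps as voters and averages their positional scores. Both certify that a fraction $\beta$ of the top $k$ pixels survives every attack of size $L$. In both, $L$ depends on the score gaps at the given image and can be zero.

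For a classifier, uncertifiable inputs are unavoidable because there is a decision boundary. That argument does not apply to top-$k$ overlap: a set of $k$ pixels can turn into any other set one pixel at a time. It is therefore conceivable that a better final step than sorting would certify, say, 90% overlap at *every* image.

The closest earlier results leave this open. Anani et al. [4] abstain on ambiguous pixels. Liang et al. [5] need no gap, but may return more than $k$ items. Correlated sampling [6–8] returns exactly $k$ items and is now known to have constant stretch, but it bounds an expectation for two inputs chosen independently of the seed. The impossibility theorems in [9] and [10] concern recourse and retraining, respectively.

Several ideas below have precedents. Averaging a discontinuous map and applying Brouwer's theorem is a classical device; see [11]. Adams and Virk [12, §7] use face-preserving maps of the cube to find an obstruction at Hamming scale about $n/2$. The connectivity estimates of [13] suggest that this scale is right for the cube, although they supply no efficient rule or attack radius. Sorting randomly masked scores is a form of order sampling [14]. Lemma 7 adapts the PAC-Bayes margin argument [15], using Rényi probability preservation [16].

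What is missing is the best overlap that can be promised at all images together, and a rule that delivers it.

## SUMMARY OF THE INVENTION

For $1\le k\le n/2$, define

$$
J(D)=\begin{cases}D/4,&0\le D\le 2k,\\ k-k^2/D,&D\ge 2k,\end{cases}
\qquad \beta^*(D)=1-\frac{J(D)}k .
$$

In one aspect, $\beta^*(D)$ is a ceiling. On a suitable flat $D$-dimensional family, every sufficiently faithful rule loses at least $J(D)$ pixels to arbitrarily small perturbations. Over all images, no such rule certifies more than $k/n$, even for the interpreter $g(y)=y$ with $k$-approval scores.

In another aspect, a polynomial-time rule attains the ceiling, up to lower-order terms, for every interpreter and every $D$-dimensional family. It comes within $\varepsilon n$ pixels of the ceiling at a radius independent of $n$. By comparison, sorting the smoothed scores can have overlap zero on a line segment.

Consequently, when $k/\log n\to\infty$, an overlap tending to one can be guaranteed everywhere exactly when $D=o(k)$.

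## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 lists the steps of the selection method.

FIG. 2 tabulates its guarantees.

## DETAILED DESCRIPTION OF PREFERRED EMBODIMENTS

Let $g:\mathbb R^n\to\mathbb R^n$ be a measurable base interpreter, with the class label fixed and suppressed. Normalize the scoring vector so that $1\ge v_1\ge\dots\ge v_n\ge0$. The map $f_v$ gives score $v_j$ to the pixel ranked $j$th, with ties broken by index. The expected Rényi-Robust-Smooth map with Gaussian noise is

$$m(x)=\mathbb E\,f_v(g(x+\delta)),\qquad \delta\sim\mathcal N(0,\sigma^2I).$$

Bounding the total variation distance between two Gaussians gives

$$\|m(x)-m(\tilde x)\|_\infty\le\frac{\|x-\tilde x\|_2}{\sigma\sqrt{2\pi}}.\tag{1}$$

A *selector* assigns a set $S(x)$ of exactly $k$ pixels to each image. It *certifies overlap $\beta$ at radius $L$ on $X$* if

$$|S(x)\cap S(\tilde x)|\ge\beta k\quad\text{for all }x\in X,\ \tilde x\in\mathbb R^n\text{ with }\|x-\tilde x\|_2\le L.$$

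This is Liu's $\beta$-top-$k$ robustness, required at every point of $X$. The attack may leave $X$. The number $|S(x)\setminus S(\tilde x)|$ is called the *loss*.

A constant selector is perfectly robust, so some agreement with $m$ must be required. For $0<\rho\le1$, a selector is *$\rho$-faithful* if

$$m_j(x)\le m_i(x)+\rho\qquad\text{whenever }i\in S(x),\ j\notin S(x).$$

Equivalently, $S(x)$ is a top-$k$ set of some vector within $\rho/2$ of $m(x)$ in every coordinate.

For $K\ge1$ and $0\le D\le n$, a set $X$ is a *$(D,K)$-family* if, for each $0<r\le1$, it is covered by at most $K^nr^{-D}$ Euclidean balls of radius $r\sigma\sqrt n$. The standard volume bound gives two examples:

- Any subset of a $D$-dimensional subspace within distance $W\sigma\sqrt n$ of the origin qualifies, with $K=1+2W$.
- The images in $[0,1]^n$ with at most $D$ nonzero coefficients in a fixed basis qualify, with $K=2+4/\sigma$.

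The ceiling is stated first. Let $\gamma$ be the mean of $v_1,\dots,v_k$ minus the mean of $v_{k+1},\dots,v_n$. It is positive unless $v$ is constant. It equals $1$ for $k$-approval, where $v$ consists of $k$ ones followed by zeros.

**Theorem 1 (ceiling).** *Let $1\le D\le n-1$ be an integer, $\kappa=\min\{1/3,\,k/(D+1)\}$ and $0<\rho\le\gamma\kappa/4$. There are an interpreter $g$ and a convex $(D,1+16/\sqrt\kappa)$-family $X$ with the following property. For every $\rho$-faithful selector and every $L>0$, some $x,\tilde x\in X$ satisfy*

$$\|x-\tilde x\|_2\le L,\qquad |S(x)\setminus S(\tilde x)|\ge J(D).$$

*For $D=n-1$ the loss is at least $J(n)=k-k^2/n$. If, in addition, $v$ is $k$-approval, one may take $g(y)=y$.*

The method that attains this ceiling has integer parameters $2\le Q\le n$ and $N\ge1$, and a window $0<w\le\rho/2$. A mask $Z$ is drawn uniformly from $[0,\rho/2]^n$. Independently, threshold vectors $U^1,\dots,U^N$ are drawn uniformly and independently from $(0,1)^n$. This draw is made once and may be published.

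**FIG. 1**

| Step | Operation |
|---|---|
| 102 | Receive a score vector $u$, equal to $m(x)$ or an estimate of it. |
| 104 | Let $q_i$ be $(u_i+Z_i-\tau)/w$ clipped to $[0,1]$, with $\tau$ chosen so that $\sum_iq_i=k$. |
| 106 | Quantize: $z_i=\lfloor Qq_i+\tfrac12\rfloor/Q$. |
| 108 | Form $N$ ballots $b^j_i(z)=\mathbb 1[U^j_i<z_i]$. Elect the first ballot of least cost (2). |
| 110 | Bring that ballot to size $k$ by switching as few pixels as possible, using only pixels with $0<q_i<1$, in index order. Output the resulting set. |

With $e^j(z)=b^j(z)-z$ and $\phi_j(z)=\#\{i:|U^j_i-z_i|\le1/Q\}$, the cost is

$$
\operatorname{cost}_j(z)=\max\Big\{\phi_j,\ |\langle e^j,\mathbf 1\rangle|,\ |\langle e^j,z\rangle|,\ \max_{l\ne j}|\langle e^j,e^l\rangle|\Big\}.\tag{2}
$$

An adversary may change which ballot wins. The last term of (2) prepares for this by comparing the winner with every possible successor. Steps 104–110 use $O(n\log n+N^2n)$ arithmetic operations.

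Let $\Delta=\{q\in[0,1]^n:\sum_iq_i=k\}$, and put

$$V(q)=\sum_iq_i(1-q_i),\qquad \Lambda=\ln(4N+20)+\frac{2n}N\ln(2Q+2).$$

Two independent random $k$-sets with marginals $q$ have expected loss $V(q)$. Theorem 2 shows that one deterministic map does nearly as well on *every* close pair.

**Theorem 2 (rounding).** *Let $\mathcal R(q)$ be the output of steps 106–110. With probability at least $1-2^{-n}$, all $q,q'\in\Delta$ with $\|q-q'\|_\infty\le1/Q$ satisfy*

$$|\mathcal R(q)\setminus\mathcal R(q')|\le V+10\sqrt{V\Lambda}+12\Lambda+24n/Q,$$

*where $V=\max\{V(q),V(q')\}$.*

Theorem 3 shows that the mask leaves only about $D$ pixels undecided in step 104.

**Theorem 3 (masking).** *Fix $g$, $v$ and a $(D,K)$-family $X$, and let $w=\frac12\big(\rho/(66KQ)\big)^Q$. With probability at least $1-2^{-n}$, for every $x\in X$, every interval of length $2w$ contains at most $D+3n/Q$ entries of $m(x)+Z$.*

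These two results combine to give the certificate.

**Theorem 4 (attainment).** *Fix $g$ and $v$. Suppose that either*

*(a) $X=\mathbb R^n$, $D=n$ and $w=\rho/2$, or*

*(b) $X$ is a $(D,K)$-family and $w$ is as in Theorem 3.*

*The method applied to $m$ is $\rho$-faithful at every image. Put $c=w/(4Q)$. With probability at least $1-2^{1-n}$, for every $x\in X$, any two score vectors within $c$ of $m(x)$ in the $\ell_\infty$-norm produce sets $S,S'$ with*

$$|S\setminus S'|\le J(D)+10\sqrt{J(D)\Lambda}+17\Lambda+30n/Q.\tag{3}$$

*In particular, (3) bounds the loss at every $x\in X$ under every attack of size $L=c\sigma$.*

In case (b), the method uses $K$ but needs no knowledge of $D$ or $X$. The interpreter and family are fixed before the draw. The image $x\in X$ and its perturbation may both be chosen afterwards. FIG. 2 follows by substitution in (3).

**FIG. 2**

| Images | Parameters | Loss at most | Radius |
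|---|---|---|---|
| $(D,K)$-family, or $\mathbb R^n$ with $D=n$ | $Q=N=n$ | $J(D)+O(\sqrt{J(D)\log n}+\log n)$ | positive |
| $(D,K)$-family | $Q=\lceil60/\varepsilon\rceil$, $N=\Theta(\varepsilon^{-2}\log(2/\varepsilon))$, $n\ge n_0(\varepsilon)$ | $J(D)+\varepsilon n$ | $c(\varepsilon,\rho,K)\,\sigma$ |
| $\mathbb R^n$ | as in the preceding row | $k-k^2/n+\varepsilon n$ | $\Theta(\varepsilon\rho\sigma)$ |

Let $\beta_{\rm opt}(D)$ be the largest overlap that, for every interpreter and every $(D,K)$-family, some $\rho$-faithful selector certifies at some positive radius. For $D$ and $\rho$ as in Theorem 1 and $K\ge1+16/\sqrt\kappa$, that theorem and the first row of FIG. 2 give

$$\beta^*(D)-O\Big(\sqrt{\tfrac{\log n}{k}}\Big)\ \le\ \beta_{\rm opt}(D)\ \le\ \beta^*(D).\tag{4}$$

Theorem 4 also covers a finite number of voters. Suppose that $m(x)$ and $m(\tilde x)$ are each estimated from $T\ge2c^{-2}\ln(4n/\eta)$ fresh noise samples. By Hoeffding's inequality, both estimates have $\ell_\infty$ error at most $c/2$, except with probability $\eta$. By (1), both then lie within $c$ of $m(x)$.

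Case (a) uses the noise only through (1). It therefore extends to any noise that is $(\alpha,\epsilon,L)$-Rényi private for an $\ell_d$-norm, provided $\alpha\ge1$ and $\epsilon\le2c^2$. Indeed, Pinsker's inequality then gives $\|m(x)-m(\tilde x)\|_\infty\le\sqrt{\epsilon/2}\le c$.

A simpler embodiment gives up the sharp constant in exchange for a larger radius.

**Theorem 5 (masked sorting).** *Fix $g$, $v$, $L>0$, $0<\eta<1$ and a set $X$ covered by $B$ balls of radius $R$. Draw $Z$ uniformly from $[0,\rho]^n$ and select the top $k$ entries of $m(x)+Z$. This selector is $\rho$-faithful. With probability at least $1-\eta$, its loss at every $x\in X$ under every attack of size $L$ is at most*

$$\frac{nL}{\rho\sigma}+\ln\frac{4nB}\eta+\Big(\frac{20R}L\Big)^2+1.$$

Two examples illustrate these results.

*Example 1.* Take $n=224^2$, $k=n/4$, $\rho=1/4$, $L=\sigma/100$ and $\eta=10^{-6}$. For any interpreter and any fixed collection of $10^{100}$ images, Theorem 5 with $R=0$ bounds the loss by $2264$. One public mask thus certifies overlap above 81% at all of those images, whatever their score gaps.

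*Example 2.* Use $k$-approval and two disjoint $k$-sets. Let $g$ rank the first set on top when $y_1>0$, and the second otherwise. Sorting $m$ loses all $k$ pixels on crossing $x_1=0$, whereas Theorem 4 loses $O(\log n)$ on any segment of the first axis.

This example also limits the radius. For $\rho\le1/2$, the standard normal distribution function satisfies $2\Phi(2\rho)-1>\rho$. Every faithful selector must therefore output the two sets at $x_1=\pm2\rho\sigma$, and it loses at least $k/\lceil4\rho\sigma/L\rceil$ on some step of length at most $L$. Hence the first term of Theorem 5 has the optimal order when $k=\Theta(n)$ and $L\le\rho\sigma$.

The scope of these results is as follows. The ceiling is a worst-case statement, and a particular network may permit more. The constants are not optimized, and no experiments are reported. The radius in the second row of FIG. 2 is independent of $n$ but exponentially small in $\varepsilon^{-1}\log(K/(\varepsilon\rho))$. Whether polynomial dependence is possible for $D<n$ is not settled here.

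The proofs now follow. They use the Gaussian Poincaré inequality: an $a$-Lipschitz function of $\mathcal N(x,s^2I)$ has variance at most $a^2s^2$. They also use Bernstein's inequality: if $Y$ is a sum of independent centered variables bounded by $1$ in absolute value, with $\operatorname{Var}Y\le s$, then

$$\Pr\big[Y\ge\sqrt{2sH}+2H/3\big]\le e^{-H}.\tag{5}$$

In particular, a sum $Y$ of independent indicators with mean at most $\nu$ satisfies

$$\Pr[Y\ge3\nu/2+5H/3]\le e^{-H}.\tag{6}$$

**Proof of Theorem 1.** The aim is to find a point near which the selected sets cover $D+1$ pixels evenly.

*1° Construction.* Put

$$a=\min\{k,\lfloor(D+1)/2\rfloor\},\qquad\theta=\frac a{D+1},\qquad W=\frac8{\sqrt\theta}.$$

Then $\kappa\le\theta\le1/2$. Partition the pixels into a set $I$ of size $D+1$, a set $I_1$ of size $k-a$, and the remainder $I_0$. This requires $D+1-a\le n-k$, which is clear if $a=k$. Otherwise it follows from $D+1-a\le a+1\le k$. Let

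$$X=\Big\{x:\ \operatorname{supp}x\subseteq I,\ \ \sum_{i\in I}x_i=0,\ \ \max_Ix-\min_Ix\le W\sigma\Big\}.$$

This is a compact convex $(D,1+2W)$-family.

Let $A(y)$ consist of $I_1$ and the $a$ largest coordinates of $y$ in $I$. Set $p(x)=\mathbb E\,\mathbf 1_{A(x+\delta)}$. Then $p$ equals $1$ on $I_1$, equals $0$ on $I_0$, and has mean $\theta$ on $I$.

The interpreter ranks $A(y)$ above its complement. To fix the orders within these two parts, divide $\mathbb R$ into $k!(n-k)!$ intervals of equal $\mathcal N(0,(D+1)\sigma^2)$ measure. The interval containing $\sum_Iy_i$ chooses the pair of orders.

For $y=x+\delta$ with $x\in X$, this choice is uniform. It is independent of the differences $y_i-y_j$ within $I$, which determine $A(y)$. Thus, on $X$, the vector $m(x)$ equals $\gamma p(x)$ plus a constant multiple of $\mathbf 1$. For $k$-approval the internal orders are irrelevant. If also $D=n-1$, then $I$ contains every pixel and $g(y)=y$ suffices.

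*2° The boundary.* Suppose $\max_Ix-\min_Ix=W\sigma$. Let $I_+$ and $I_-$ be the sets of maximizing and minimizing coordinates in $I$. Then

$$p\ge1-\theta/4\ \text{ on }I_+,\qquad\text{or}\qquad p\le\theta/4\ \text{ on }I_-.\tag{7}$$

To see this, let $\omega(y)$ be the $a$th largest coordinate of $y=x+\delta$ in $I$. Each function $y_i-\omega(y)$ is $2$-Lipschitz, so its variance is at most $4\sigma^2$. One of $\max_Ix-\mathbb E\omega$ and $\mathbb E\omega-\min_Ix$ is at least $W\sigma/2$. Chebyshev's inequality gives (7), since $16/W^2=\theta/4$.

*3° Averaging the selector.* Choose $0<\zeta\le L/2$ so that each coordinate of $p$ changes by at most $\theta/24$ over distances below $\zeta$. Cover $X$ by finitely many open balls of radius $\zeta$ with centers $x_\alpha\in X$. Take a subordinate continuous partition of unity $(\psi_\alpha)$, and define

$$F(x)=\sum_\alpha\psi_\alpha(x)\mathbf 1_{S(x_\alpha)}.$$

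Call $S(x_\alpha)$ *active* at $x$ if $\psi_\alpha(x)>0$. Since $\rho/\gamma\le\theta/4$, every active set $S$ satisfies

$$p_j(x)\le p_i(x)+\theta/3\qquad(i\in S,\ j\notin S).\tag{8}$$

Let $t$ be the $k$th largest entry of $p(x)$. Every $k$-set contains a pixel with $p\le t$. If it contains a pixel with $p<t$, it omits one with $p\ge t$. Therefore (8) gives

$$p_i>t+\theta/3\ \Rightarrow\ F_i=1,\qquad p_i<t-\theta/3\ \Rightarrow\ F_i=0.\tag{9}$$

In particular,

$$p_i-p_j>2\theta/3\ \Rightarrow\ F_i=1\text{ or }F_j=0.\tag{10}$$

The mean $\bar F(x)$ of $F(x)$ over $I$ lies strictly between $0$ and $1$. Indeed, an active set containing all of $I$ would omit a pixel of $I_1$ while containing one with $p\le\theta$. An active set missing $I$ would contain a pixel of $I_0$ while omitting one with $p\ge\theta$. Both contradict (8).

*4° A fixed point.* Put $G_i=F_i-\bar F$ on $I$ and $G_i=0$ elsewhere. Let $\Pi$ be Euclidean projection onto $X$. By Brouwer's theorem, $x\mapsto\Pi(x-G(x))$ has a fixed point $x^*$, and so

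$$\langle G(x^*),x-x^*\rangle\ge0\qquad(x\in X).$$

All quantities below are evaluated at $x^*$. For $l\in I$, the direction $d_l=\mathbf 1_{\{l\}}-\mathbf 1_I/(D+1)$ satisfies $\langle G,d_l\rangle=G_l$.

Suppose that $x^*$ is on the boundary considered in 2°. A small step along $d_l$ stays in $X$ if $l\notin I_+$, and a small step along $-d_l$ stays in $X$ if $l\notin I_-$. Hence

$$F_l\ge\bar F>0\quad(l\in I\setminus I_+),\qquad F_l\le\bar F<1\quad(l\in I\setminus I_-).\tag{11}$$

In the first case of (7), take $i\in I_+$ and $j\in I$ with $p_j\le\theta$. In the second case, take $j\in I_-$ and $i\in I$ with $p_i\ge\theta$. In either case $i\notin I_-$, $j\notin I_+$ and $p_i-p_j\ge3\theta/4$. Then (10) contradicts (11).

So $x^*$ is in the relative interior of $X$. All directions $\pm d_l$ are allowed, and $F_l=\bar F\in(0,1)$ throughout $I$. By (9), $|p_l-t|\le\theta/3$ on $I$. Averaging gives $|\theta-t|\le\theta/3$. Applying (9) again gives $F=1$ on $I_1$ and $F=0$ on $I_0$. Since $\sum_iF_i=k$, it follows that $\bar F=\theta$.

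*5° Two distant sets.* At $x^*$,

$$\sum_{\alpha,\alpha'}\psi_\alpha\psi_{\alpha'}\,|S(x_\alpha)\setminus S(x_{\alpha'})|=\sum_iF_i(1-F_i)=\frac{a(D+1-a)}{D+1}.$$

Some two active sets have at least this loss, and their centers are within $2\zeta\le L$ of each other. If $a=k$, the right side equals $J(D+1)\ge J(D)$; this includes $D=n-1$. Otherwise it is at least $D(D+2)/(4(D+1))\ge D/4\ge J(D)$. ∎

**Proof of Theorem 2.**

*1° Every grid point has a cheap ballot.* Fix $z\in\{0,1/Q,\dots,1\}^n$, and put

$$E_1=\sqrt{2V(z)\Lambda}+2\Lambda/3,\qquad E_2=3n/Q+5\Lambda/3.$$

Call $j$ *defective* if $\phi_j>E_2$, or $|\langle e^j,\mathbf 1\rangle|>E_1$, or $|\langle e^j,z\rangle|>E_1$. Since $\mathbb E\phi_j\le2n/Q$, inequalities (5) and (6) bound the probability of this by $5e^{-\Lambda}$.

Join distinct $j,l$ by an edge if $|\langle e^j,e^l\rangle|>E_1$. Conditional on $U^l$, this has probability at most $2e^{-\Lambda}$, by (5) and $\|e^l\|_\infty\le1$.

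Suppose that every index is defective or lies on an edge. Two-color a spanning forest of the non-isolated vertices, and let $C$ be the smaller color class. Then $|C|\le N/2$, and every $j\notin C$ is defective or adjacent to $C$.

For a fixed set $C$, condition on $(U^l)_{l\in C}$. The events just described are then independent over $j\notin C$, and each has probability at most $(N+5)e^{-\Lambda}\le1$. Summing over $C$ bounds the probability of the supposition by

$$2^N\big((N+5)e^{-\Lambda}\big)^{N/2}=(2Q+2)^{-n}.$$

There are $(Q+1)^n$ grid points. Hence, with probability at least $1-2^{-n}$, each of them has an index that is isolated and not defective. The winning cost at every grid point is then at most $\max\{E_1,E_2\}$.

*2° Neighboring winners overlap.* Let $z,z'$ be the quantizations of $q,q'$. Then $\|z-z'\|_\infty\le1/Q$, and each quantization has $\ell_1$ error at most $n/(2Q)$. Thus $V(z),V(z')\le V+n/(2Q)$. Using $\sqrt{n\Lambda/Q}\le\Lambda/2+n/(2Q)$, both winning costs are at most

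$$E=\sqrt{2V\Lambda}+5\Lambda/3+3n/Q.$$

Let $j$ win at $z$ and $l$ win at $z'$. The ballots $b^l(z)$ and $b^l(z')$ differ in at most $\phi_l(z')\le E$ places. Also $\langle e^j(z),e^l(z)\rangle\ge-E$, by (2) if $l\ne j$ and trivially if $l=j$. Therefore

$$
\begin{aligned}
\langle b^j(z),b^l(z')\rangle
&\ge\langle z,b^l(z)\rangle+\langle e^j(z),z\rangle+\langle e^j(z),e^l(z)\rangle-E\\
&\ge\langle z,b^l(z)\rangle-3E\\
&\ge\langle z',b^l(z')\rangle-4E-n/Q\\
&\ge\|z'\|_2^2-5E-n/Q\\
&\ge k-V-5E-2n/Q.
\end{aligned}
$$

The last line uses $\|z'\|_2^2\ge\|q'\|_2^2-n/Q$ and $\|q'\|_2^2=k-V(q')$.

Step 110 is always possible. The ballot agrees with $q$ wherever $q_i\in\{0,1\}$, and $\#\{q_i=1\}\le k\le\#\{q_i>0\}$. The step switches at most $E+n/(2Q)$ pixels in each ballot. The loss is thus at most $V+7E+3n/Q$, which implies the stated bound. ∎

Two lemmas precede the remaining proofs.

**Lemma 6.** *Step 104 defines a unique vector $q(u)$, and $\|q(u)-q(u')\|_\infty\le2\|u-u'\|_\infty/w$. If $q(u)$ has at most $M$ entries in $(0,1)$, then $V(q(u))\le J(M)$. The method applied to $m$ is $\rho$-faithful.*

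*Proof.* Each clipped entry is continuous and nonincreasing in $\tau$, and their sum runs from $n$ to $0$. So a solution $\tau$ exists, and all solutions give the same $q$.

Put $d=\|u-u'\|_\infty$. The sum for $u'$ is at least $k$ at $\tau-d$ and at most $k$ at $\tau+d$. It therefore has a solution within $d$ of $\tau$, which proves the Lipschitz bound.

If the fractional entries have total $a\le k$, Cauchy–Schwarz gives $V\le a-a^2/M\le J(M)$. The case $M=0$ is immediate.

Finally, a selected pixel $i$ has $q_i>0$, and an omitted pixel $j$ has $q_j<1$. Hence $u_j+Z_j<u_i+Z_i+w$, and so $u_j<u_i+\rho$. ∎

The next lemma allows covering balls much larger than (1) alone would permit. This is what makes the radius independent of $n$.

**Lemma 7.** *Let $X$ be covered by $B$ balls of radius $R$, and let $Z$ be uniform on $[0,\mu]^n$. Fix $0<r\le1/2$, $t\ge2$, $\lambda>0$ with $\lambda+tr\le\mu$, and an integer $M\ge1$. Put*

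$$M'=\lceil(1-2/t^2)M\rceil,\qquad P=\Pr\big[\operatorname{Bin}(n-1,(\lambda+tr)/\mu)\ge M'-1\big].$$

*Outside an event of probability at most $4nBe^{R^2/(r\sigma)^2}P$, there is no $x\in X$ for which an interval of length $\lambda$ contains $M$ entries of $m(x)+Z$.*

*Proof.* Split the noise into two independent parts. Let $h$ be the smoothed map at noise level $\sigma\sqrt{1-r^2}$, and let $\xi\sim\mathcal N(0,r^2\sigma^2I)$. Then $m(x)=\mathbb Eh(x+\xi)$. By (1) and the Poincaré inequality,

$$\operatorname{Var}h_i(x+\xi)\le\frac{r^2}{2\pi(1-r^2)}\le\frac{r^2}4.$$

Thus $|h_i(x+\xi)-m_i(x)|>tr/2$ with probability at most $t^{-2}$.

Let $Y_Z$ be the set of $y$ for which some interval of length $\lambda+tr$ contains $M'$ entries of $h(y)+Z$. Suppose that $M$ entries of $m(x)+Z$ lie in an interval of length $\lambda$. By Markov's inequality, with probability at least $1/2$, at most $2M/t^2$ of those coordinates deviate by more than $tr/2$. So $\Pr_\xi[x+\xi\in Y_Z]\ge1/2$.

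Let $x_0$ be a covering center within $R$ of $x$. The likelihood ratio of $x+\xi$ with respect to $x_0+\xi$ has second moment $e^{\|x-x_0\|_2^2/(r\sigma)^2}$. Cauchy–Schwarz gives

$$\Pr_\xi[x_0+\xi\in Y_Z]\ge\tfrac14e^{-R^2/(r\sigma)^2}.\tag{12}$$

On the other hand, $\Pr_Z[y\in Y_Z]\le nP$ for every fixed $y$. To see this, choose the index of the lowest entry in the interval and condition on its mask value. Each other entry lies within $\lambda+tr$ above it independently, with probability at most $(\lambda+tr)/\mu$.

By Fubini's theorem, the left side of (12) therefore has expectation at most $nP$ over $Z$. Markov's inequality and a union bound over the $B$ centers complete the proof. ∎

**Proof of Theorem 3.** Put $M=\lceil D+2n/Q\rceil+1$. Since $Q\le n$, one has $M-1\le D+3n/Q$. If $M>n$, there is nothing to prove. Otherwise apply Lemma 7 with

$$\lambda=r=2w,\quad t=\sqrt{2Q},\quad\mu=\rho/2,\quad R=r\sigma\sqrt n,\quad B\le K^nr^{-D}.$$

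Then $D+n/Q\le M'-1\le n$ and $(\lambda+tr)/\mu\le3Qr/\rho\le1$. Consequently,

$$P\le2^{n-1}(3Q/\rho)^n\,r^{D+n/Q}.$$

Using $4n2^{n-1}\le4^n$, the failure probability is at most

$$\big(12eKQ\,r^{1/Q}/\rho\big)^n=(12e/66)^n\le2^{-n}.\qquad∎$$

**Proof of Theorem 4.** Faithfulness follows from Lemma 6. Assume the event of Theorem 2 and, in case (b), that of Theorem 3. Let $u,u'$ be within $c$ of $m(x)$. Lemma 6 gives $\|q(u)-q(u')\|_\infty\le4c/w=1/Q$.

In case (a), both vectors have $V\le J(n)$.

In case (b), the fractional coordinates of either vector index entries of $m(x)+Z$ that lie in an interval of length $w+2c\le2w$. There are at most $D+3n/Q$ of them. Since $J$ is increasing with slope at most $1/4$, Lemma 6 gives $V\le J(D)+n/Q$.

Substituting in Theorem 2 and using $10\sqrt{n\Lambda/Q}\le5\Lambda+5n/Q$ gives (3). The statement about attacks follows from (1). ∎

**Proof of Theorem 5.** Faithfulness is immediate. If $L>\rho\sigma$, the bound exceeds $n$, so assume $L\le\rho\sigma$. Put

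$$\nu=\frac{nL}{\rho\sigma},\qquad H=\ln\frac{4nB}\eta+\Big(\frac{20R}L\Big)^2,$$

and let $s$ be the least integer exceeding $\nu+H+1$.

Suppose that an attack at $x\in X$ replaces at least $s$ pixels. At $x$, every departing pixel ranks above every entering pixel. The highest departing pixel and the lowest entering pixel change order under the attack. By (1), at least $2s$ entries of $m(x)+Z$ therefore lie in an interval of length $2L/(\sigma\sqrt{2\pi})\le0.8L/\sigma$.

Apply Lemma 7 with $M=2s$, $\lambda=0.8L/\sigma$, $r=L/(20\sigma)$, $t=4$ and $\mu=\rho$. The binomial mean is at most $\nu$, and

$$M'-1\ge7s/4-1\ge3\nu/2+5H/3.$$

By (6), $P\le e^{-H}$. The failure probability is at most $4nBe^{(20R/L)^2}e^{-H}=\eta$. ∎

**What is claimed is:**

**1.** The law (4), under its stated conditions: the worst-case optimal top-$k$ overlap certifiable throughout a $D$-dimensional family is $1-D/(4k)$ for $D\le2k$ and $k/D$ for $2k\le D<n$, up to $O(\sqrt{(\log n)/k})$.

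**2.** The corresponding law over all of $\mathbb R^n$, wherein the optimal overlap is the chance level $k/n$, up to the same error.

**3.** The polynomial-time method of FIG. 1, which attains the laws of claims 1 and 2 with a public seed, exactly $k$ output pixels, no abstention and no score gap.

**4.** The method of claim 3, wherein the loss is at most $J(D)+\varepsilon n$ for all large $n$, at a radius independent of $n$.

**5.** The masked sorting rule of Theorem 5, whose loss on a finite collection of images grows at most linearly in the attack size and logarithmically in the number of images.
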